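\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{{\mathcal C}_a}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\fv}{\mathfrak v}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title[Strong solutions for stochastically perturbed networks]{Strong
solutions for stochastically perturbed neuronal networks: a short
pathwise proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A theorem of Bonaccorsi and Mugnolo, motivated by a model of a
dendritic tree, concerns a linear evolution equation with a sectorial
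operator and additive finite dimensional fractional noise. It gives a
unique strong solution if the Hurst parameter $H$ exceeds $3/4$, the
noise takes values in all fractional domains of order $\alpha<1/4$,
and the initial value lies in the domain of the operator. We prove it
by writing down the solution and using one elementary semigroup
identity twice. No stochastic or Young integral and no approximation
is needed. The proof works in Banach spaces whenever $H+\alpha>1$, and
yields paths that are continuous in the graph norm. For the network
with square integrable potential and nonzero noise acting in the
active nodes only, we also show that no strong solution exists if
$H\le 3/4$.
\end{abstract}

\keywords{Diffusion on networks, fractional Brownian motion, strong
solutions, analytic semigroups}
\subjclass[2020]{60H15, 60G22, 47D06, 35R02}

\maketitle

\section{Introduction}

This note deals with a diffusion equation on a finite network, whose
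dynamic node conditions are perturbed by a fractional Brownian motion
(fBm) with Hurst parameter $H$. Bonaccorsi and Mugnolo \cite{BM}
formulated it as an evolution equation
${\rm d}\fv=\cA\fv\dd t+\cC\dd Z^a$ with a sectorial operator $\cA$.
Their main result, \cite[Theorem~3.10]{BM}, states that for $H>3/4$
and initial values in $D(\cA)$ there is a unique strong solution,
although the noise is only assumed to lie in the fractional domains of
order $\alpha<1/4$. Their argument builds the Wiener integral for fBm,
solves the equation in the weak sense, and then passes to the limit in
mean square along the Yosida approximations of $\cA$.

Other approaches to this trade between regularity in time and in space
are available. Brze\'zniak, van Neerven and Salopek \cite{BNS} obtain
regularity of the stochastic convolution from a theory of stochastic
integration in Banach spaces. Gubinelli, Lejay and Tindel
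\cite[Theorem~1]{GLT} construct the mild solution for a H\"older
continuous input as a limit of dyadic Riemann sums. The closest result
known to us is due to Addona, Lorenzi and Tessitore
\cite[Theorem~3.2 and Section~4]{ALT}. They obtain $D(\cA)$-valued
solutions, also of nonlinear equations, for inputs with H\"older
exponent $\beta>1/2$ and $\alpha+\beta>1$. To do so they define a
convolution integral of Young type, improve the spatial regularity of
the mild solution, and recover the equation by smoothing the input.

All these arguments start by constructing an integral with respect to
the noise. The notion of strong solution contains no such integral,
and our purpose is to give a proof that contains none either. We
define the solution as an ordinary convolution of the path with an
integrable kernel. A single identity, \eqref{eq:key} below, then shows
both that it lies in $D(\cA)$ and that it solves the equation. Besides
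basic facts on Bochner integrals, we only use the textbook estimates
for analytic semigroups and the H\"older continuity of fBm. The
outcome, Theorem~\ref{th:main}, contains the theorem of \cite{BM}.

The devices we combine are not new. Our formula \eqref{eq:sol} is the
stochastic convolution integrated by parts, which is familiar for
Wiener noise, see \cite[Chapter~5]{DZ}. Its rewriting \eqref{eq:incr}
has the form of the pathwise mild solutions of Pronk and Veraar
\cite{PV}. Subtracting the value of the input at the final time is the
classical way to treat H\"older continuous forcing terms, see
\cite[Section~4.3]{Pa} and \cite{Si}. Our contribution is to observe
that these devices alone prove the whole theorem.

\medskip

Section~\ref{sec:model} recalls the model. Section~\ref{sec:abstract}
contains the theorem and its complete proof.
Section~\ref{sec:network} is a complement: there we check the
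hypothesis directly for the network of Section~\ref{sec:model} and
show that, for nonzero noise, the threshold $3/4$ is optimal.

\section{The model}\label{sec:model}

Throughout, $T>0$ is fixed and $M$ denotes a constant that may change
from line to line.

\subsection{The network equation}\label{sub:network}

Consider a finite connected graph with $m\ge1$ edges, each identified
with $[0,1]$, and $n$ nodes. The first $n_0\ge 1$ nodes are
\emph{active} and the others are \emph{passive}. Let
$X:=(L^2(0,1))^m$ and $\partial X_a:=\mathbb C^{n_0}$. If
$V\in (H^2(0,1))^m$ is continuous on the graph, we write
$q^V\in\mathbb C^n$ for its nodal values, and $(KV)_i$ for the sum of
its derivatives at the $i$-th node, taken in the directions pointing
into the incident edges. The subscripts $a$ and $p$ select the active
and the passive rows.

Let $p\in X$, $B\in M_n(\mathbb C)$ and $C_{aa}\in M_{n_0}(\mathbb R)$.
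The electric potential obeys the cable equation $\dot V=V''-pV$ on the
edges, with the node conditions
\[
  {\rm d}q^V_a=(K_aV-B_aq^V)\dd t+C_{aa}\dd Z^a,\qquad K_pV=B_pq^V .
\]
On $\cX:=X\times\partial X_a$ this leads to the operators
\begin{equation}\label{eq:operators}
  \cA(V,q^V_a):=(V''-pV,\;K_aV-B_aq^V),\qquad \cC q:=(0,C_{aa}q).
\end{equation}
Here $D(\cA)$ consists of the pairs $(V,q^V_a)$ such that
$V\in(H^2(0,1))^m$ is continuous on the graph and $K_pV=B_pq^V$.

We have chosen the sign of $K$ so that, by an integration by parts,
$-\cA$ is associated with the form
$(U'|V')_X+(pU|V)_X+(Bq^U|q^V)$ on the $H^1$-functions that are
continuous on the graph. This form is densely defined in $\cX$. It is
continuous and elliptic because
$\|f\|_\infty^2\le M\|f\|_{L^2}\|f\|_{H^1}$. Hence $\cA$ generates an
analytic $C_0$-semigroup, see \cite[Chapter~1]{Ou} and
\cite[Section~3]{BM}. These concrete operators will only be used in
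Section~\ref{sec:network}.

\subsection{Fractional Brownian motion}

\begin{assum}
  We are given a probability space with a filtration that contains all
  null sets. The process $Z^a=(Z_1,\dots,Z_{n_0})$ is adapted, and its
  components are independent fractional Brownian motions with Hurst
  parameter $H\in(0,1)$. That is, they are real centered Gaussian
  processes with $Z_i(0)=0$ and
  $\E|Z_i(t)-Z_i(s)|^2=c\,|t-s|^{2H}$, where $c>0$ is a constant.
\end{assum}

By Gaussianity, $\E|Z^a(t)-Z^a(s)|^k=c_k|t-s|^{kH}$ for all $k\ge1$.
Kolmogorov's continuity theorem therefore provides a version of $Z^a$,
again adapted, whose paths start at $0$ and are $\beta$-H\"older
continuous on $[0,T]$ for every $\beta<H$. We always use this version.

\section{The abstract formulation}\label{sec:abstract}

In this section $\cX$ is any complex Banach space and $\cA$ is any
\emph{sectorial} operator on it, that is, the generator of an analytic
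$C_0$-semigroup $(\cS(t))_{t\ge0}$. Moreover,
$\cC:\partial X_a\to\cX$ is any linear map. We denote by $\cD$ the
Banach space $D(\cA)$ with the graph norm. Since $\cA:\cD\to\cX$ is
bounded, it commutes with Bochner integrals that converge in $\cD$.

Fix $\lambda$ larger than the growth bound of the semigroup and let
$\cX_\alpha:=D((\lambda-\cA)^\alpha)$. By
\cite[Theorem~2.6.13]{Pa}, the semigroup commutes with the fractional
powers and, for each $\gamma\ge0$,
\begin{equation}\label{eq:analytic}
  \|(\lambda-\cA)^\gamma\cS(r)\|_{L(\cX)}\le Mr^{-\gamma},
  \qquad 0<r\le T.
\end{equation}
In particular, $\|\cS(r)\|_{L(\cX,\cD)}\le M/r$ and
$\|\cS(r)\|_{L(\cD)}\le M$.

\subsection{Equations with additive fBm}

We study the problem
\begin{equation}\label{eq:sde}
  {\rm d}\fv(t)=\cA\fv(t)\dd t+\cC\dd Z^a(t),\quad t\in[0,T],
  \qquad \fv(0)=\fv_0,
\end{equation}
with the notion of solution used in \cite{BM}.

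\begin{defi}
  An adapted $\cX$-valued process is a \emph{strong solution} of
  \eqref{eq:sde} if it has a (jointly measurable) version $\fv$ with
  the following properties:
  \begin{enumerate}
  \item[(S1)] for almost every $t$, $\fv(t)\in D(\cA)$ almost surely;
  \item[(S2)] $\int_0^T|\cA\fv(s)|^2_{\cX}\dd s<\infty$ almost surely;
  \item[(S3)] for every $t\in[0,T]$, almost surely,
    \[
      \fv(t)=\fv_0+\int_0^t\cA\fv(s)\dd s+\cC Z^a(t).
    \]
  \end{enumerate}
  Uniqueness is understood up to versions.
\end{defi}

\subsection{Existence and uniqueness of a strong solution}

\begin{theo}\label{th:main}
  Let $\cA$ be sectorial, $\fv_0\in D(\cA)$ and $1-H<\alpha<1$. Assume
  that $\cC$ takes values in $\cX_\alpha$ or, more generally, that
  \begin{equation}\label{eq:hyp}
    \|\cS(r)\cC\|_{L(\partial X_a,\cD)}\le Mr^{\alpha-1},
    \qquad 0<r\le T.
  \end{equation}
  Then \eqref{eq:sde} has a unique strong solution. It is given by
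  \begin{equation}\label{eq:sol}
    \fv(t)=\cS(t)\fv_0+\cC Z^a(t)+\int_0^t\cA\cS(t-s)\cC Z^a(s)\dd s,
  \end{equation}
  and the paths of this process belong to $C([0,T];\cD)$.

  In particular, the conclusion holds if $H>3/4$ and $\cC$ takes
  values in $\cX_\alpha$ for every $\alpha\in(0,1/4)$.
\end{theo}

The last assertion gives \cite[Theorem~3.10]{BM}. It follows from the
first by choosing $\alpha\in(1-H,1/4)$.

\subsection*{H\"older continuous inputs}

We first solve the equation for a single path.

\begin{lemma}\label{le:path}
  Let $\alpha,\beta\in(0,1)$ satisfy $\alpha+\beta>1$, and assume
  \eqref{eq:hyp}. Let $z:[0,T]\to\partial X_a$ be $\beta$-H\"older
  continuous with $z(0)=0$. Set $G(r):=\cA\cS(r)\cC$ and
  \[
    w(t):=\cC z(t)+\int_0^tG(t-s)z(s)\dd s .
  \]
  Then $w\in C([0,T];\cD)$, and $w(t)=\int_0^t\cA w(s)\dd s+\cC z(t)$
  for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
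  From \eqref{eq:hyp} and $G(r)=\cS(r/2)G(r/2)$ we get
  \[
    \|G(r)\|_{L(\partial X_a,\cX)}\le Mr^{\alpha-1},\qquad
    \|G(r)\|_{L(\partial X_a,\cD)}\le Mr^{\alpha-2}.
  \]
  The first bound is integrable, so $w$ is well defined in $\cX$.
  Since $G$ is the derivative of $\cS(\cdot)\cC$, we also have
  \begin{equation}\label{eq:key}
    \cC+\int_0^tG(r)\dd r=\cS(t)\cC .
  \end{equation}

  Applying \eqref{eq:key} to the vector $z(t)$, we can rewrite $w$ as
  \begin{equation}\label{eq:incr}
    w(t)=\cS(t)\cC z(t)+\int_0^tG(r)\,[z(t-r)-z(t)]\dd r .
  \end{equation}
  The first term is continuous in $\cD$ for $t>0$, and also at $t=0$,
  because its $\cD$-norm is at most $Mt^{\alpha+\beta-1}$. The
  integrand has $\cD$-norm at most $Mr^{\alpha+\beta-2}$, a bound that
  is integrable and independent of $t$. So the integral converges in
  $\cD$, and by dominated convergence it is continuous in $t$. Thus
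  $w\in C([0,T];\cD)$.

  Now integrate the definition of $w$. Fubini's theorem in $\cX$ and
  \eqref{eq:key} give
  \[
    \int_0^tw(s)\dd s
    =\int_0^t\Big(\cC+\int_0^{t-s}G(r)\dd r\Big)z(s)\dd s
    =\int_0^t\cS(t-s)\cC z(s)\dd s .
  \]
  The leftmost integral converges in $\cD$, and so does the rightmost
  one by \eqref{eq:hyp}. Applying $\cA$ to both, we obtain
  \[
    \int_0^t\cA w(s)\dd s=\int_0^tG(t-s)z(s)\dd s=w(t)-\cC z(t).
    \qedhere
  \]
\end{proof}

\subsection*{Proof of Theorem \ref{th:main}}

If $\cC$ takes values in $\cX_\alpha$, then $(\lambda-\cA)^\alpha\cC$
is bounded, being defined on a finite dimensional space. Hence
\eqref{eq:hyp} follows from \eqref{eq:analytic} and
\[
  (\lambda-\cA)\cS(r)\cC
  =(\lambda-\cA)^{1-\alpha}\cS(r)\,(\lambda-\cA)^\alpha\cC .
\]

For existence, choose $\beta\in(1-\alpha,H)$ and apply
Lemma~\ref{le:path} to each path of $Z^a$. As $\fv_0\in D(\cA)$, the
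function $\cS(\cdot)\fv_0$ is continuous in $\cD$ and satisfies
$\cS(t)\fv_0=\fv_0+\int_0^t\cA\cS(s)\fv_0\dd s$. So the process
\eqref{eq:sol} has paths in $C([0,T];\cD)$ and satisfies (S1)--(S3).
It is adapted, since $\fv(t)$ is a continuous affine function of
$Z^a|_{[0,t]}\in C([0,t];\partial X_a)$.

For uniqueness, let $\delta$ be the difference of two strong
solutions. By (S3), $y(t):=\int_0^t\cA\delta(s)\dd s$ is a continuous
version of $\delta$. By Fubini's theorem, almost surely
$y(s)=\delta(s)$ for almost every $s$, and then $y\in L^2(0,T;\cD)$.
On such a path, $u(t):=\int_0^ty(s)\dd s$ belongs to
$C([0,T];\cD)\cap C^1([0,T];\cX)$ and $u'=y=\cA u$. Therefore
$s\mapsto\cS(t-s)u(s)$ has derivative zero, and
$u(t)=\cS(t)u(0)=0$. Hence $y=0$. \qed

\medskip

The following remarks relate the result to \cite{BM} and are not used
in the proof.

\begin{rem}
  In \cite{BM} the spaces $\cX_\alpha$ are also described as complex
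  interpolation spaces of order $\alpha$ between $\cX$ and $\cD$. The
  theorem covers this reading too: \eqref{eq:hyp} then follows by
  interpolating between $\|\cS(r)\|_{L(\cX,\cD)}\le M/r$ and
  $\|\cS(r)\|_{L(\cD)}\le M$. Also, a strong solution is a weak
  solution, so in the setting of \cite{BM} the process \eqref{eq:sol}
  is a version of the one in \cite[Theorem~3.8]{BM}.
\end{rem}

\begin{rem}
  Let $\cA_k=k\cA(k-\cA)^{-1}$ be the Yosida approximations and
  $\cS_k$ their semigroups. The proof in the preprint \cite{BM} uses
  its Lemma~3.11, which asserts that
  $\cA_k(\cS_k(r)-\cS(r))\mathcal C\to0$ in norm, uniformly in
  $r\in(0,T)$, for $\mathcal C\in L(\cX,\cX_\alpha)$ and
  $0<\alpha<1$. This fails in general. On $\ell^2$, take
  $\cA e_j=-je_j$ and $\mathcal C=(-\cA)^{-\alpha}$; then
  \[
    |\cA_k(\cS_k(1/k)-\cS(1/k))\mathcal Ce_k|
    =\tfrac12(e^{-1/2}-e^{-1})\,k^{1-\alpha}\to\infty .
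  \]
  The proof above shows that the theorem itself is not affected.
\end{rem}

\section{The critical Hurst parameter}\label{sec:network}

We return to the network operators \eqref{eq:operators}. For them
\eqref{eq:hyp} can be checked with a cut-off function, without
identifying any fractional domain.

\begin{lemma}\label{le:cutoff}
  The operators \eqref{eq:operators} satisfy \eqref{eq:hyp} with
  $\alpha=1/4$.
\end{lemma}

\begin{proof}
  It suffices to estimate $\cS(r)(0,q)$ for each fixed
  $q\in\partial X_a$. The projection of $D(\cA)$ to $\partial X_a$ is
  a dense subspace, hence the whole space. So we may fix $V$ with
  $(V,q)\in D(\cA)$. Let $\chi$ be a smooth function on $[0,\infty)$
  that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. For
  $0<\varepsilon\le1$ put
  \[
    V_\varepsilon(x):=
    \big[\chi(x/\varepsilon)+\chi((1-x)/\varepsilon)\big]V(x).
  \]
  As $V_\varepsilon=V$ near every node, $(V_\varepsilon,q)\in D(\cA)$.
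  Since $V$ and $V'$ are bounded and $V''\in X$, we have
  $|V_\varepsilon|_X\le M\varepsilon^{1/2}$ and
  $|(V_\varepsilon,q)|_{\cD}\le M\varepsilon^{-3/2}$. Writing
  $(0,q)=(V_\varepsilon,q)-(V_\varepsilon,0)$, we find
  \[
    |\cS(r)(0,q)|_{\cD}
    \le M\big(\varepsilon^{-3/2}+r^{-1}\varepsilon^{1/2}\big).
  \]
  The choice $\varepsilon=\sqrt{r/T}$ gives the bound $Mr^{-3/4}$.
\end{proof}

The value $3/4$ also occurs for the heat equation with fractional
Dirichlet boundary noise, see \cite{DPM} and the discussion in
\cite{NS}. Its necessity here comes from an elementary form of the
classical parabolic trace theorem \cite[Chapter~4]{LM}.

\begin{prop}\label{pr:sharp}
  Consider the network of Subsection~\ref{sub:network}, with
  $C_{aa}\ne0$ and $\fv_0\in D(\cA)$. Then \eqref{eq:sde} has a strong
  solution if and only if $H>3/4$.
\end{prop}

\begin{proof}
  If $H>3/4$, apply Theorem~\ref{th:main} and Lemma~\ref{le:cutoff}.

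  Let $H\le3/4$ and suppose that $\fv=(V,q)$ is a strong solution. We
  use the continuous version given by the right-hand side of (S3).
  Almost surely $\fv\in L^2(0,T;\cD)$. By the closed graph theorem,
  the projection $\cD\to(H^2(0,1))^m$ is bounded. Together with the
  two components of (S3), this shows that almost surely
  \[
    V\in H^1(0,T;X)\cap L^2(0,T;(H^2(0,1))^m),\qquad
    q-C_{aa}Z^a\in H^1(0,T;\partial X_a).
  \]

  Let $I:=(0,T/2)$ and $\Delta_hf(t):=f(t+h)-f(t)$ for $t,h\in I$. For
  almost every $t$, the entries of $q(t)$ are nodal values of $V(t)$.
  The Gagliardo--Nirenberg inequality
  $\|f\|_\infty\le M\|f\|_{L^2}^{3/4}\|f\|_{H^2}^{1/4}$ on $(0,1)$ and
  H\"older's inequality in time thus give, as $h\to0$,
  \[
    \|\Delta_hq\|_{L^2(I)}\le
    M\|\Delta_hV\|_{L^2(I;X)}^{3/4}\,\|\Delta_hV\|_{L^2(I;H^2)}^{1/4}
    =o(h^{3/4}).
  \]
  Indeed, $\|\Delta_hV\|_{L^2(I;X)}=O(h)$, while
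  $\|\Delta_hV\|_{L^2(I;H^2)}\to0$ by continuity of translations.
  Moreover, $\|\Delta_h(q-C_{aa}Z^a)\|_{L^2(I)}=O(h)$.

  Let $\zeta$ be the component of $C_{aa}Z^a$ given by a nonzero row
  of $C_{aa}$. Since $2H\le3/2$, we conclude that
  \[
    Y_h:=h^{-2H}\int_I|\Delta_h\zeta(t)|^2\dd t\longrightarrow0
    \qquad\text{almost surely as }h\to0.
  \]
  However, $h^{-H}\Delta_h\zeta(t)$ is a centered Gaussian variable
  whose variance $\sigma^2>0$ depends on neither $t$ nor $h$. Hence
  $\E Y_h=\sigma^2T/2$ and, by the Cauchy--Schwarz inequality,
  $\E Y_h^2\le3\sigma^4T^2/4$. The family $(Y_h)$ is therefore
  uniformly integrable, which forces $\E Y_h\to0$. This is a
  contradiction.
\end{proof}

\end{document}
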